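\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\Nst}{\mc N^{\mathrm{st}}}

\title{On a Centrality Maximization Game with Two Out-Links:\\
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the centrality maximization game, each node of a network chooses $m$
out-links so as to maximize its own Bonacich (PageRank) centrality. For $m=2$,
the 2019 preprint of Castaldo, Catalano, Como and Fagnani states that every
strongly connected component of a Nash equilibrium is a source with at most two
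nodes, a ring, or a five-node Butterfly. We show that this list misses exactly
one graph, which has four nodes, and we give a short, self-contained proof of the
corrected theorem, for every discount factor in $(0,1)$ and all positive a-priori
centralities. The proof rests on the equality case of one elementary inequality,
which determines a whole component from any unreciprocated link inside it. We
also recover, unchanged, their description of all equilibria for $m=1$, and of
the strict equilibria and the limit set of the best response dynamics for
$m=1,2$.
\end{abstract}

\section{Introduction}

A centrality measure ranks the nodes of a network by importance. For the measure
considered here, which goes back to \citet{Bonacich} and underlies the PageRank
of \citet{BrinPage}, each node passes a fraction $\beta$ of its importance to its
out-neighbors in equal shares:
\begin{equation}\label{eq:centrality}
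\pi_v=\beta\sum_{w:\,w\to v}\frac{\pi_w}{d_w}+(1-\beta)\eta_v .
\end{equation}
Here $d_w$ is the out-degree of $w$ and $\eta$ is a vector of a-priori
centralities. Part of what a node passes on comes back to it, so its centrality
depends on its own out-links. \citet{Avrachenkov} and \citet{deKerchove} studied
how to choose these links, and \citet{Hopcroft} introduced the game in which all
nodes choose them selfishly. \citet{Cominetti} showed that games of this kind
have an ordinal potential.

\citet{Castaldo} considered the game in which every node has exactly $m$
out-links. Their main theorem lists the possible strongly connected components of
a Nash equilibrium for $m=2$. Its proof starts from two lemmas that bound the
expected hitting times of the PageRank chain. These lead to a locality property
of best responses, and then to a lemma that places each unreciprocated link of a
sink component in a triangle. The last part is global. It examines how two
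triangles can meet, follows a path from one triangle to another, and excludes the
resulting graphs, which can be arbitrarily large, by a computation left to the
reader.

In this paper we replace that argument by a local one. A player ranks the other
nodes by a discounted probability of returning from them, and for $m=2$ this
quantity never exceeds $c=\beta/(2-\beta)$. Our main observation is that, at an
equilibrium, an unreciprocated link $s\to j$ inside a component forces both
out-neighbors of $j$ to attain the bound $c$. The equality case then tells us
where these nodes link, and the component closes up after at most five nodes. No
hitting time has to be estimated and no path has to be followed. The same
observation identifies the strict equilibria with no further case analysis.

The argument also shows that the theorem is false as originally stated. One of
its cases ends in a four-node graph, which we call the \emph{Diamond}, and this
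graph is a component of a Nash equilibrium whenever there are at least four
players. We therefore prove the theorem with the Diamond added to the list. The
hypotheses are the original ones, and no graph can be removed from the new list.

Some ingredients are borrowed, although we prove all of them. The ranking of
nodes by return probabilities (Lemma~\ref{lem:value}) is due to \citet{Hopcroft};
see also \citet[Eq.~(2) and Lemma~4.1]{Avis}. The triangle that appears in
Lemma~\ref{lem:key} was found by \citet{Castaldo}, whose outline we also follow
for $m=1$ and for the dynamics. In a later article, \citet{Catalano} allow
unequal out-degrees and return to the classification of strict and recurrent
equilibria for $m=1,2$. We could consult only its abstract. Our comparison of
proofs and our correction therefore refer to the 2019 preprint, and we do not
exclude that the Diamond has been noticed since.

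Section~\ref{sec:model} defines the game and Section~\ref{sec:pre} the notions of
equilibrium. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. The proof of the main result, Theorem~\ref{thm:main},
uses only Lemmas~\ref{lem:value}, \ref{lem:bound} and~\ref{lem:key}.
Section~\ref{sec:conclusion} contains final comments.

\section{The model}\label{sec:model}

Fix integers $n>m\ge1$, a set $\mc V$ of $n$ nodes, a number $\beta\in(0,1)$, and
a probability vector $\eta$ on $\mc V$ with positive entries. These assumptions
hold throughout. In the game $\Gamma(\mc V,\beta,\eta,m)$, an action of node $v$
is a set $x_v\subseteq\mc V\setminus\{v\}$ with $m$ elements. A
\emph{configuration} $x=(x_v)_{v\in\mc V}$ is identified with the directed graph
that has a link $v\to w$ whenever $w\in x_v$. Let $R(x)$ be the matrix with entry
$1/m$ in position $(v,w)$ if $v\to w$, and $0$ otherwise. The vector of utilities
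is
\[
u(x)=(1-\beta)\bigl(I-\beta R(x)^\top\bigr)^{-1}\eta .
\]
It is the solution of \eqref{eq:centrality}, and its entries are positive and sum
to one.

A link $v\to w$ is \emph{one-way} if $w\not\to v$. A node \emph{reaches} itself
and every node to which it has a directed path. By a \emph{component} we mean a
strongly connected component. It is a \emph{sink} if no link leaves it and a
\emph{source} if no link enters it; these are the sinks and sources of the
condensation graph. A \emph{singleton} is a node without in-links, and a
\emph{$2$-clique} is a pair of nodes that link to each other.

\section{Preliminaries}\label{sec:pre}

\begin{defn}
An action of $s$ is a \emph{best response} if it maximizes $u_s$ when the other
actions are held fixed. A configuration is a \emph{Nash equilibrium} if every
node plays a best response, and a \emph{strict} one if moreover these best
responses are unique. The corresponding sets of configurations are $\mc N$ and
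$\Nst$.
\end{defn}

\begin{defn}
A \emph{move} replaces the action of one node by one of its best responses. The
\emph{best response dynamics} is the Markov chain that makes one move at each
step, choosing first the node and then the best response uniformly at random. Its
\emph{limit set} $\mc N^*$ is the set of its recurrent configurations.
\end{defn}

With probability one the dynamics enters $\mc N^*$ and stays there. The next
fact, a consequence of the potential property of \citet{Cominetti}, is needed
only for the two corollaries on $\mc N^*$.

\begin{prop}\label{prop:limit}
A configuration $x$ belongs to $\mc N^*$ if and only if $x$ and all
configurations obtainable from it by moves are Nash equilibria. In particular,
$\Nst\subseteq\mc N^*\subseteq\mc N$.
\end{prop}

\begin{proof}
The eigenvalues of the real matrix $I-\beta R(x)^\top$ have positive real part,
so its determinant $D(x)$ is positive. The action $x_s$ affects only column $s$
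of this matrix. By Cramer's rule, $u_s(x)D(x)$ does not depend on $x_s$. Hence no
move increases $D$, and from any configuration outside $\mc N$ some move
decreases it. Such a configuration is transient, so it cannot be obtained from a
recurrent one. Conversely, a move made at a Nash equilibrium can be undone by a
move of the same node. So if only equilibria can be obtained from $x$, the
dynamics can always return to $x$.
\end{proof}

\section{Main results}\label{sec:main}

Theorems~\ref{thm:one} and~\ref{thm:strict} and the two corollaries are results
of \citet[Section~4]{Castaldo}. Theorem~\ref{thm:main} is the corrected form of
their theorem on the condensation graph.

\subsection{The case of out-degree $m=1$}

A configuration has \emph{type} $C_2^{l,r}$ if it consists of $l$ disjoint
$2$-cliques and $r$ singletons, each of which links to a node of a $2$-clique.

\begin{thm}\label{thm:one}
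The Nash equilibria of $\Gamma(\mc V,\beta,\eta,1)$ are the configurations of
type $C_2^{l,r}$ with $2l+r=n$. Such an equilibrium is strict if and only if
$r=0$.
\end{thm}

\begin{cor}\label{cor:one}
The limit set of $\Gamma(\mc V,\beta,\eta,1)$ consists of the configurations of
type $C_2^{n/2,0}$ if $n$ is even, and of those of type $C_2^{(n-1)/2,1}$ if $n$
is odd.
\end{cor}

\subsection{The case of out-degree $m=2$}

A \emph{ring} consists of at least three nodes in cyclic order, each linking to
its two neighbors. The \emph{Butterfly} and the \emph{Diamond} are the following
graphs on five and four nodes (Figure~\ref{fig:graphs}):
\[
\begin{array}{llllll}
\text{Butterfly:}& x_s=\{i,j\},& x_i=\{s,j\},& x_j=\{i,k\},& x_k=\{j,l\},&
x_l=\{j,k\};\\[2pt]
\text{Diamond:}& x_s=\{i,j\},& x_i=\{s,j\},& x_j=\{i,k\},& x_k=\{j,i\}.&
\end{array}
\]

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,fill=black!20,inner sep=0pt,
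minimum size=6mm},line width=0.25mm,>=stealth]
\node at (-1,0) {(a)};
\node[v] (s) at (0,0.8) {$s$};
\node[v] (i) at (0,-0.8) {$i$};
\node[v] (j) at (1.5,0) {$j$};
\node[v] (k) at (3,0.8) {$k$};
\node[v] (l) at (3,-0.8) {$l$};
\draw (s)--(i) (i)--(j) (j)--(k) (k)--(l);
\draw[->] (s)--(j);
\draw[->] (l)--(j);
\node at (5.5,0) {(b)};
\node[v] (s2) at (6.5,0) {$s$};
\node[v] (i2) at (8,0.8) {$i$};
\node[v] (j2) at (8,-0.8) {$j$};
\node[v] (k2) at (9.5,0) {$k$};
\draw (s2)--(i2) (i2)--(j2) (j2)--(k2);
\draw[->] (s2)--(j2);
\draw[->] (k2)--(i2);
\end{tikzpicture}
\caption{(a) The Butterfly. (b) The Diamond. Arrows are one-way links, and plain
lines are pairs of opposite links.}
\label{fig:graphs}
\end{figure}

\begin{thm}\label{thm:strict}
The strict Nash equilibria of $\Gamma(\mc V,\beta,\eta,2)$ are the disjoint
unions of rings.
\end{thm}

\begin{thm}\label{thm:main}
In every Nash equilibrium of $\Gamma(\mc V,\beta,\eta,2)$:
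\begin{enumerate}
\item each component is a sink or a source, possibly both;
\item each component that is not a sink is a singleton or a $2$-clique;
\item each sink is a ring, a Butterfly or a Diamond.
\end{enumerate}
\end{thm}

For every $\beta$, each of these graphs is a component of some equilibrium, by
Theorem~\ref{thm:strict}, Remark~\ref{rem:diamond} and Corollary~\ref{cor:two}.

\begin{rem}[The Diamond cannot be omitted]\label{rem:diamond}
Let $n\ge4$, form a Diamond on $s,i,j,k$, and let all remaining nodes play
$\{i,j\}$. We check directly that this is a Nash equilibrium for all $\beta$ and
$\eta$. By \eqref{eq:centrality}, in any configuration
\[
u_v\le\tfrac\beta2(1-u_v)+(1-\beta)\eta_v ,
\]
with equality if all other nodes link to $v$. So $i$ and $j$ have the largest
utilities that they can have in any configuration. Whatever $s$ plays, its only
in-neighbor is $i$, and so $u_s=\frac\beta2u_i+(1-\beta)\eta_s$ cannot be
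increased. The same applies to $k$, whose only in-neighbor is $j$. Any remaining
node $v$ receives $(1-\beta)\eta_v$ whatever it plays.

The proof in \citet[Section~5.2]{Castaldo} loses this graph where it asserts that
two triangles can share only one node. In the Diamond, the triangles $\{s,i,j\}$
and $\{k,i,j\}$ share two.
\end{rem}

Let $\mc G_b^3$ be the set of configurations in which all components but one are
rings of length three, and the remaining one is either an isolated Butterfly or a
source $2$-clique. The two links that leave the $2$-clique may point to any ring
nodes. This set is empty unless $n\equiv2\pmod 3$.

\begin{cor}\label{cor:two}
The limit set of $\Gamma(\mc V,\beta,\eta,2)$ is $\mc N^*=\Nst\cup\mc G_b^3$.
\end{cor}

In particular, Diamonds do not survive the dynamics, and the original list of
sinks is correct for the equilibria in $\mc N^*$.

\section{Proofs of the results}\label{sec:proofs}

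Put $q=\beta/m$. Given a configuration $x$, consider the random walk with
transition matrix $R=R(x)$, and let $T_s\ge0$ be the time of its first visit to
$s$. The \emph{value of $v$ for $s$} is
\[
h^s_v=\mathbb E_v\bigl[\beta^{T_s}\bigr]\in[0,1],
\]
where the walk starts at $v$ and $\beta^\infty=0$. It depends neither on $x_s$
nor on $\eta$, and it is positive exactly when $v$ reaches $s$. Conditioning on
the first step gives
\begin{equation}\label{eq:h}
h^s_s=1,\qquad h^s_v=q\sum_{w\in x_v}h^s_w\quad(v\ne s).
\end{equation}

\begin{lem}\label{lem:value}
For every configuration $x$ and every node $s$:
\begin{enumerate}
\item[(a)] $x_s$ is a best response if and only if $h^s_v\le h^s_w$ for all
$w\in x_s$ and $v\notin x_s\cup\{s\}$. It is the unique best response if and only
if all these inequalities are strict.
\item[(b)] Every $v\ne s$ with $h^s_v>0$ has an out-neighbor $w$ with
$h^s_w>h^s_v$.
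\end{enumerate}
\end{lem}

\begin{proof}
Let $Z=(I-\beta R)^{-1}=\sum_{t\ge0}\beta^tR^t$. Splitting walks at their first
visit to $s$ gives $Z_{vs}=h^s_vZ_{ss}$. From $Z=I+\beta RZ$ we then get
$Z_{ss}=1+qZ_{ss}\sum_{w\in x_s}h^s_w$. Hence
\[
u_s=(1-\beta)\sum_v\eta_vZ_{vs}
=\frac{(1-\beta)\sum_v\eta_vh^s_v}{1-q\sum_{w\in x_s}h^s_w}.
\]
Numerator and denominator are positive, and $h^s$ does not depend on $x_s$. So
$s$ maximizes $u_s$ exactly when it links to $m$ nodes of largest value, which is
(a). For (b), note that by \eqref{eq:h} the out-neighbors of $v$ have average
value $h^s_v/\beta>h^s_v$.
\end{proof}

\subsection{The case of out-degree $m=1$}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The walk is deterministic, so $h^s_v=\beta^d$, where $d\le\infty$ is the distance
from $v$ to $s$. The best responses of $s$ are therefore its in-neighbors if it
has any, and all other nodes if it has none. Thus $x\in\mc N$ if and only if
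every node with an in-link lies in a $2$-clique, that is, $x$ has type
$C_2^{l,r}$. If $r=0$, each node has exactly one in-neighbor and $x$ is strict.
If $r\ge1$, a singleton has $n-1\ge2$ best responses.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
We apply Proposition~\ref{prop:limit} to an equilibrium of type $C_2^{l,r}$. If
$r\ge2$, a singleton can move its link to another singleton, and the result is
not an equilibrium. If $r=1$, the only possible changes are that the singleton
picks a new target or that its target links back to it, and both preserve the
type. If $r=0$, the equilibrium is strict.
\end{proof}

\subsection{The case of out-degree $m=2$}

Now $q=\beta/2$. Let $c=\beta/(2-\beta)\in(0,1)$ be the solution of $c=q(1+c)$.

\begin{lem}\label{lem:bound}
In every configuration, $h^s_v\le c$ for all $v\ne s$. If $h^s_v=c$, then
$x_v=\{s,w\}$ for some $w$ with $h^s_w=c$.
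\end{lem}

\begin{proof}
Let $M=\max_{v\ne s}h^s_v\le1$. At most one of the two out-neighbors of a node is
$s$, so \eqref{eq:h} gives $M\le q(1+M)$, that is, $M\le c$. If $h^s_v=c$, the
out-neighbor provided by Lemma~\ref{lem:value}(b) can only be $s$. Then
$x_v=\{s,w\}$ and $c=q(1+h^s_w)$, so $h^s_w=c$.
\end{proof}

The next lemma is the core of the proof. It looks at a one-way link first from
its tail and then from its head.

\begin{lem}\label{lem:key}
Let $x\in\mc N$, and let $s\to j$ be a one-way link inside a component. Then
there are nodes $i,k,l$, with $s,i,j,k$ distinct and $l\notin\{j,k\}$, such that
\[
x_s=\{i,j\},\qquad x_i=\{s,j\},\qquad x_j=\{i,k\},\qquad x_k=\{j,l\},\qquad
l\to j,
\]
and $h^j_s=h^j_i=h^j_k=c$. In particular, the two out-neighbors of $s$ link to
each other.
\end{lem}

\begin{proof}
Since $h^s_j>0$, Lemma~\ref{lem:value}(b) gives a link $j\to i$ with
$h^s_i>h^s_j$. Here $i\ne s$, because $s\to j$ is one-way. As $s$ plays a best
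response, $x_s=\{i,j\}$. In the same way $i$ has an out-neighbor of still larger
value for $s$. That node is not in $x_s$, so by Lemma~\ref{lem:value}(a) it is
$s$ itself. Thus $i\to s$.

Write $x_j=\{i,k\}$, where $k\ne s$. Node $j$ plays a best response and does not
link to $s$, so $h^j_i\ge h^j_s$ and $h^j_k\ge h^j_s$. By \eqref{eq:h},
\[
h^j_s=q(1+h^j_i)\ge q(1+h^j_s),
\]
that is, $h^j_s\ge c$. Lemma~\ref{lem:bound} now forces $h^j_s=h^j_i=h^j_k=c$.
Its equality case, applied to $i$, gives $i\to j$. Applied to $k$, it gives
$x_k=\{j,l\}$ with $h^j_l=c$. Applied to $l$, it gives $l\to j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Let $s$ be a node in a disjoint union of rings. By Lemma~\ref{lem:value}(b), the
maximum of $h^s$ on $\mc V\setminus\{s\}$ is attained only at in-neighbors of
$s$. These are its two ring neighbors, whose values agree by reflection of the
ring. So they form its unique best response.

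Conversely, let $x\in\mc N$ have a one-way link $s\to j$. If $j$ reaches $s$,
Lemma~\ref{lem:key} shows that $j$ can replace $k$ by $s$ at no loss. Otherwise
$j$ and its two out-neighbors all have value $0$ for $s$. One of these two is not
in $x_s$, and $s$ can replace $j$ by it at no loss. Hence a strict equilibrium
has no one-way link. It is then an undirected graph in which all degrees are two,
that is, a disjoint union of rings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a link $s\to j$ leaves a component $C$. Then $h^s_j=0$, so by
Lemma~\ref{lem:value}(a) every node $v\ne s$ that reaches $s$ belongs to
$x_s\setminus\{j\}$. There is thus at most one such node, and it lies in $C$. So
$C$ is a source with one or two nodes, which proves (1) and (2).

Now let $C$ be a sink. If it contains no one-way link, it is a ring. Otherwise
take a one-way link $s\to j$ in $C$, and let $i,k,l\in C$ be as in
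Lemma~\ref{lem:key}. There are three possibilities for $l$.
\begin{itemize}
\item If $l=i$, then $s,i,j,k$ form a Diamond.
\item If $l=s$, then $k\to s$ is one-way. By Lemma~\ref{lem:key}, the
out-neighbors $j$ and $s$ of $k$ link to each other. This contradicts
$j\not\to s$.
\item If $l$ is a fifth node, then $l\to j$ is one-way. By Lemma~\ref{lem:key},
$x_l=\{i',j\}$ for some $i'$ with $j\to i'\to l$. Since $x_j=\{i,k\}$ and
$i\not\to l$, we have $i'=k$. So $s,i,j,k,l$ form a Butterfly.
\end{itemize}
No link leaves the Diamond or the Butterfly so found, and hence it is all of $C$.
\end{proof}

It remains to determine the limit set. We use the following consequence of
\eqref{eq:h}:
\begin{equation}\label{eq:pair}
\text{if }x_v=\{w,a\}\text{ and }x_w=\{v,a\},\text{ then }
h^t_v=h^t_w=c\,h^t_a\text{ for all }t\notin\{v,w\}.
\end{equation}
Indeed, this is the only solution of $h^t_v=q(h^t_a+h^t_w)$ and
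$h^t_w=q(h^t_a+h^t_v)$. In particular $h^a_v=h^a_w=c$, so $\{v,w\}$ is a best
response of $a$ by Lemma~\ref{lem:bound}.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We first show that $\mc G_b^3$ consists of equilibria and is closed under moves.
By Proposition~\ref{prop:limit}, this gives $\Nst\cup\mc G_b^3\subseteq\mc N^*$.

Consider a configuration in $\mc G_b^3$ with a Butterfly, and call $\{s,i\}$ and
$\{k,l\}$ its wings. Ring nodes play their unique best responses, as in the proof
of Theorem~\ref{thm:strict}. Let $\{v,w\}$ be a wing. Then
$h^v_w=q(1+h^v_j)\ge h^v_j$, because $h^v_j\le c$. By \eqref{eq:pair} the nodes
of the other wing have value $c\,h^v_j<h^v_j$ for $v$, and ring nodes have value
$0$. So $v$ also plays its unique best response. For the center $j$, all four
wing nodes have value $c$, and its best responses are the pairs of them. Each
pair yields either a Butterfly or a ring of length three with a source
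$2$-clique.

Consider next a configuration in $\mc G_b^3$ with a source $2$-clique $\{v,w\}$.
The only other node that reaches $v$ is $w$, so the best responses of $v$ consist
of $w$ and any ring node, and symmetrically for $w$. A ring node $a$ plays a best
response by \eqref{eq:pair}. By Lemma~\ref{lem:bound} it has another one only if
both $v$ and $w$ link to $a$, and then it has the same options as the center of a
Butterfly. So all moves stay in $\mc G_b^3$.

Conversely, let $x\in\mc N^*$, so that every configuration obtained from $x$ by
moves is an equilibrium. If $x$ contained a Diamond, then $j$ could move to
$\{s,k\}$, as both nodes have value $c$. The link $k\to i$ would still be one-way
and inside a component, but $j\not\to i$, contrary to Lemma~\ref{lem:key}. So $x$
has no Diamond. Now let the center of each Butterfly move to one of its wings.
This splits the Butterfly into a ring of length three and a $2$-clique that is
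not a sink. We arrive at an equilibrium $y$ in which all sinks are rings.

A link that leaves a component has value $0$ for its owner, who can therefore
redirect it freely. If $y$ had two components that are not sinks, both would be
sources, and the first could redirect a link to the second. The second would then
be neither a source nor a sink, contrary to Theorem~\ref{thm:main}. If $y$ has no
such component, then $x=y\in\Nst$. Suppose finally that it has exactly one.
\begin{itemize}
\item If it is a singleton $v$, let $v$ move to two adjacent nodes $a,b$ of a
ring. Then $h^a_v=q(1+h^a_b)\ge h^a_b$, so $a$ can replace $b$ by $v$. Now
$v\to b$ is a one-way link on the cycle $v\to b\to a\to v$, but $a\not\to b$.
This contradicts Lemma~\ref{lem:key}.
\item If it is a $2$-clique, take any ring and let both nodes of the $2$-clique
link to the same node $a$ of it. They then have value $c$ for $a$. Since $a$
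plays a best response, a ring neighbor $b$ of $a$ has value $c$ too. By
Lemma~\ref{lem:bound}, the other out-neighbor of $b$ has value $c$ and links to
$a$. So the ring has length three.
\end{itemize}
Thus $y$ consists of rings of length three and one source $2$-clique. Either
$x=y$, or $y$ arose by splitting a single isolated Butterfly. In both cases
$x\in\mc G_b^3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For two out-links per node, the possible components of a Nash equilibrium follow
from the bound $h^s_v\le\beta/(2-\beta)$ and its equality case. This gives a
short proof of the theorem of \citet{Castaldo}, once the Diamond is added to its
statement, and it confirms their results on strict equilibria and on the limit
set. As in their paper, the conditions of Theorem~\ref{thm:main} are necessary
but not sufficient, since they do not say how sources may be attached to sinks.
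For general $m$, the proof of Lemma~\ref{lem:bound} gives the bound
$\beta/(m-(m-1)\beta)$, but we do not know an analogue of Lemma~\ref{lem:key} for
$m\ge3$.

\begin{thebibliography}{9}

\bibitem[Avis et~al.(2014)]{Avis}
Avis, D., Iwama, K., and Paku, D. (2014).
Reputation games for undirected graphs.
\emph{Discrete Applied Mathematics}, 166, 1--13.
Numbering as in arXiv:1205.6683.

\bibitem[Avrachenkov and Litvak(2006)]{Avrachenkov}
Avrachenkov, K. and Litvak, N. (2006).
The effect of new links on Google PageRank.
\emph{Stochastic Models}, 22(2), 319--331.

\bibitem[Bonacich(1987)]{Bonacich}
Bonacich, P. (1987).
Power and centrality: a family of measures.
\emph{American Journal of Sociology}, 92(5), 1170--1182.

\bibitem[Brin and Page(1998)]{BrinPage}
Brin, S. and Page, L. (1998).
The anatomy of a large-scale hypertextual Web search engine.
\emph{Computer Networks and ISDN Systems}, 30, 107--117.

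\bibitem[Castaldo et~al.(2019)]{Castaldo}
Castaldo, M., Catalano, C., Como, G., and Fagnani, F. (2019).
On a centrality maximization game.
arXiv:1911.06737. Conference version in
\emph{IFAC-PapersOnLine}, 53(2), 2844--2849, 2020.

\bibitem[Catalano et~al.(2025)]{Catalano}
Catalano, C., Castaldo, M., Como, G., and Fagnani, F. (2025).
On a network centrality maximization game.
\emph{Mathematics of Operations Research}, 50(3).
doi:10.1287/moor.2022.0251.

\bibitem[Cominetti et~al.(2018)]{Cominetti}
Cominetti, R., Quattropani, M., and Scarsini, M. (2018).
The buck-passing game.
arXiv:1808.03206.

\bibitem[de~Kerchove et~al.(2008)]{deKerchove}
de~Kerchove, C., Ninove, L., and Van~Dooren, P. (2008).
Maximizing PageRank via outlinks.
\emph{Linear Algebra and its Applications}, 429, 1254--1276.

\bibitem[Hopcroft and Sheldon(2008)]{Hopcroft}
Hopcroft, J. and Sheldon, D. (2008).
Network reputation games.
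Technical report, Cornell University.

\end{thebibliography}
\end{document}
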